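# Truncated residual moments and learning Gaussian mixtures at a separation independent of the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixture of $k$ Gaussians in $\mathbb R^d$ whose covariances are unknown, possibly different, and bounded by the identity. When the weights are comparable, a separation of $k^\gamma$ between the means is known to permit learning in polynomial time, for any fixed $\gamma>0$. When they are imbalanced, the separation required by known polynomial-time algorithms diverges as the smallest weight tends to zero.

We remove this dependence. At separation $C_\gamma k^\gamma$ and for arbitrary weights, we recover every component of weight above $\delta$ in time $d^{O(1/\gamma)}\,\mathrm{poly}(k/\delta)$. The separation depends on neither the weights, the dimension nor the accuracy. In particular, we recover components that lie beneath the tails of heavier ones and cannot be isolated by clustering. The exponent of $d$ matches a statistical query lower bound up to a constant factor. We also show that the corresponding statement fails for statistical query algorithms when the components are only strongly log-concave, already for $k=2$.

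## 1. Introduction

### 1.1 Learning separated Gaussian mixtures

Suppose we observe independent draws from
$$\sum_{i=1}^k w_i\,\mathcal N(\mu_i,\Sigma_i),\qquad \Sigma_i\preceq\sigma^2I_d,\qquad \|\mu_i-\mu_j\|\ge\Delta\sigma\quad(i\ne j),$$
and wish to estimate the parameters. For fixed $k$, polynomial time suffices at any fixed positive separation [1, 2]. The exponent of $d$ then grows with $k$, and statistical query (SQ) lower bounds indicate that it must [3]. This leads to a question going back to Dasgupta [4]: how large must $\Delta$ be for a running time polynomial in both $d$ and $k$?

Methods based on distances need $\Delta$ of order $d^{1/4}$ [5]. For spherical components, spectral projection reduces this to about $k^{1/4}$ [6]. For general covariances and comparable weights the answer is essentially known. Separation $k^\gamma$ suffices in polynomial time for every fixed $\gamma>0$ [7, 8] (see [9] for the spherical case), and SQ algorithms need complexity $d^{\Omega(1/\gamma)}$ at that separation [10].

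### 1.2 Mixtures with imbalanced weights

Let $w=\min_i w_i$. The sample size must grow with $1/w$. For non-spherical components, the required *separation* has also grown with $1/w$ since the first spectral algorithms. Achlioptas and McSherry [12] showed that their term $w^{-1/2}$ is inherent in spectral projection. Kumar and Kannan [13] introduced a boosting step to weaken this dependence. The table lists the sufficient conditions, suppressing logarithms in the first two rows.

| Method | Separation $\Delta$ |
|---|---|
| Spectral projection [11] | $\mathrm{poly}(k/w)$ |
| Spectral projection [12] | $w^{-1/2}+\mathrm{poly}(k)$ |
| Spectral projection with boosting [13] | $\mathrm{poly}(k)\,\mathrm{polylog}(d/w)$ |
| Moments of order $O(t)$ [7, 8] | $\sqrt t\,w^{-O(1/t)}$ |
| Implicit moments, identity covariances only [14] | $\log^{1/2+c}(k/w)$ |
| **Theorem 4.1**, moments of order $4t$ | $k^{3/t}\sqrt{\log k}\,\log\log k$ |

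The local refinement methods of [15, 16], which treat spherical components, also use a separation that grows with the imbalance. If one assumes only bounded covariances, without Gaussianity, the order $w^{-1/2}$ is optimal [17]. For a common spherical covariance, density estimation is now possible in polynomial time with no separation [18]. The lower bounds [3, 10] are an obstacle to extending that result to unknown covariances.

To our knowledge, it has remained open whether a separation polynomial in $k$ alone permits learning general Gaussian mixtures in time $\mathrm{poly}(d,k,1/w)$. We show that every positive power of $k$ does.

### 1.3 Residual measures and truncation

We subtract the components found so far from the data distribution and divide by the current error. Heavy components then contribute only their estimation errors, while the next components to be found have weight of order one. The result is a balanced problem, but it is posed on a *signed* measure from which we cannot sample. Most of our work consists in locating components and estimating their moments on this measure, with no loss depending on $d$ or $w$.

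We adapt several earlier ideas. Repeatedly halving a residual is familiar from sparse Fourier algorithms [19]. Our refinement step is a signed version of the spectral filter [20, 21]. Our search step is a signed version of the multifilter [9, 22], including its potential based on squared masses. We combine it with sum-of-squares moment bounds [7, 8], as is done for positive measures in [21, Ch. 6].

## 2. Setup and background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. For a signed measure $M$, we put $M(f)=\int f\,dM$ and write $|M|$ for its total variation measure. Logarithms are natural unless a base is shown. The letters $C,C_1,C_2$ denote positive absolute constants. Running time counts real arithmetic operations and draws of standard random variables.

### 2.2 Gaussian mixture model

We allow an arbitrary additional component, since the proof handles it at no cost.

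**Definition 2.1.** A *$(k,\Delta,\sigma,\varepsilon)$-mixture* is a probability measure
$$P=\sum_i w_iG_i+O,\qquad G_i=\mathcal N(\mu_i,\Sigma_i),$$
with at most $k$ Gaussian terms, where $\Sigma_i\preceq\sigma^2I_d$, $\|\mu_i-\mu_j\|\ge\Delta\sigma$ for $i\ne j$, and $O$ is a nonnegative measure of mass at most $\varepsilon$.

The algorithm first divides each observation by $\sigma$ and adds an independent standard Gaussian vector. In Sections 3 and 5 and Appendices A–C we therefore assume
$$I_d\preceq\Sigma_i\preceq2I_d,\qquad \Delta_{ij}:=\|\mu_i-\mu_j\|\ge\Delta. \tag{1}$$

### 2.3 Clustering followed by estimation

The classical approach partitions the sample and estimates one component from each part. Consider $(1-w)\mathcal N(0,1)+w\mathcal N(\Delta,1)$ with $\Delta$ fixed. A set containing half of the light component has probability at least $\Pr(\mathcal N(0,1)>\Delta)$ under the heavy one. As $w\to0$, almost all the points in any such set come from the heavy component. This approach therefore needs $\Delta\gtrsim\sqrt{\log(1/w)}$, however the partition is computed.

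## 3. Key ingredients and approach

### 3.1 The residual measure

Let $B\ge2$ be the absolute constant fixed in Lemma A.1.

**Definition 3.1.** An *$\eta$-accurate state* is a collection of triples $(\hat w_i,\hat\mu_i,\hat\Sigma_i)$, indexed by a subset $I$ of the components, such that $w_j\le4B\eta$ for $j\notin I$ and
$$w_i\ge B\eta,\qquad |\hat w_i-w_i|+w_i\big(\|\hat\mu_i-\mu_i\|+\|\hat\Sigma_i-\Sigma_i\|\big)\le\eta\qquad(i\in I).$$

The empty state is $1$-accurate. For $i\in I$ put $\hat G_i=\mathcal N(\hat\mu_i,\hat\Sigma_i)$. For $j\notin I$ put $\hat w_j=0$ and, for the analysis only, $\hat G_j=G_j$. The *residual* is
$$\nu=\frac1\eta\Big(P-\sum_{i\in I}\hat w_i\hat G_i\Big)=\sum_i e_i+\frac O\eta,\qquad e_i=\frac{w_iG_i-\hat w_i\hat G_i}{\eta}. \tag{2}$$

### 3.2 Queries to the residual

For $|f|\le1$, we estimate $P(f)$ from fresh observations and $\sum_i\hat w_i\hat G_i(f)$ by simulation. By Hoeffding's inequality, $O(\eta^{-2}\xi^{-2}\log(1/\beta))$ draws give $\nu(f)$ within $\xi$, with probability $1-\beta$. We call this a *query of accuracy $\xi$*. Moments restricted to a bounded set are queried entry by entry.

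### 3.3 The algorithm

**Algorithm 1.** *Input:* $k,\sigma$, an integer $t$, an accuracy $\delta$ and a failure probability $\beta$.

Start from the empty state and $\eta=1$. While $\eta>\delta/(4B)$, perform the following round.

1. Compute a list of candidate means from truncated moments of the residual (Proposition B.2).
2. Remove spurious and repeated candidates (Proposition B.3).
3. Use the residual on the Voronoi cells of the remaining candidates to estimate weights, means and covariances (Proposition C.3).
4. Replace $\eta$ by $\eta/2$.

*Output:* the triples $(\hat w_i,\ \sigma\hat\mu_i,\ \sigma^2(\hat\Sigma_i-I_d)_+)$, where $(\cdot)_+$ is projection onto the positive semidefinite cone.

## 4. Main results

### 4.1 Parameter estimation

**Theorem 4.1 (Separation independent of the weights).** There is an absolute constant $C$ with the following property. Let $k\ge16$, let $1\le t\le\log k$ be an integer, and let $\delta,\beta\in(0,1/2)$. Let $P$ be a $(k,\Delta,\sigma,\varepsilon)$-mixture with
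$$\Delta\ge Ck^{3/t}\sqrt{\log k}\,\log\log k,\qquad \varepsilon\le\frac{\delta}{Ck}.$$
Put $\mathcal K=k^C(d\log k)^{Ct}$. Algorithm 1 uses at most $\mathcal K\delta^{-2}\log\frac1{\delta\beta}$ observations and $\mathcal K\delta^{-3}\log^2\frac1{\delta\beta}$ operations. With probability at least $1-\beta$, its output consists of exactly one triple for each component in a set $I\supseteq\{i:w_i>\delta\}$, and
$$|\hat w_i-w_i|+w_i\left(\frac{\|\hat\mu_i-\mu_i\|}{\sigma}+\frac{\|\hat\Sigma_i-\Sigma_i\|}{\sigma^2}\right)\le\delta\qquad(i\in I).$$

Since $k$ is only an upper bound on the number of components, the condition $k\ge16$ is no restriction.

**Remark 4.2 (Dependence on $k$ and $d$).** For fixed $\gamma>0$, the choice $t=\lceil4/\gamma\rceil$ gives separation $C_\gamma k^\gamma$ and time $d^{O(1/\gamma)}\mathrm{poly}(k/\delta)$. The SQ lower bound $d^{\Omega(1/\gamma)}$ of [10] already holds for nearly equal weights. The choice $t=\lfloor\log k\rfloor$ gives separation $O(\sqrt{\log k}\log\log k)$ in time $(d\log k)^{O(\log k)}\mathrm{poly}(1/\delta)$. At separation $o(\sqrt{\log k})$, polynomially many observations do not suffice even for spherical components [15].

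**Remark 4.3 (Dependence on $\delta$).** At fixed separation, the factor $\delta^{-2}$ is necessary just to locate a component of weight $2\delta$. For $\delta\le1/4$, the two mixtures $(1-2\delta)\mathcal N(0,1)+2\delta\mathcal N(\pm\Delta,1)$ have $\chi^2$-divergence at most $16e^{\Delta^2}\delta^2$.

The theorem uses one known bound $\sigma$ for all components, as in [7, 8, 10]. It does not cover separation relative to individual scales $\sigma_i+\sigma_j$. We have not optimised the exponent $C$.

### 4.2 Clustering accuracy

An average error can conceal the loss of a small component, so we bound the error within each component.

**Corollary 4.4.** In Theorem 4.1, suppose that $\delta<\min_iw_i$, and let $\hat z(x)$ be the index of the estimated mean nearest to $x$. On the event of the theorem,
$$\max_i\ \Pr_{X\sim G_i}\big(\hat z(X)\ne i\big)\le(k-1)\,e^{-(\Delta-4)^2/8}.$$

### 4.3 Non-Gaussian components

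The methods of [7, 8] use only certified moment bounds, and apply to all strongly log-concave components. For that class, a polynomial dependence on $w$ is unavoidable in the SQ model.

**Proposition 4.5.** For each integer $m\ge1$ there is $c_m>0$ such that the following holds for every sufficiently small $w$ and all sufficiently large $d$. Consider mixtures of two $\frac12$-strongly log-concave distributions on $\mathbb R^d$, with weights $1-w$ and $w$ and with means at distance at least $c_mw^{-1/m}$. An SQ algorithm that finds the mean of the light component within distance $1$ must make $2^{d^{\Omega(1)}}$ queries, or a query of tolerance $d^{-\Omega(m)}$.

## 5. Proof overview

### 5.1 The residual is balanced and nearly positive

The logarithm of a ratio of Gaussian densities is quadratic. Hypercontractivity therefore turns a small parameter error into a small relative error in $L^{40}$. It follows that each $e_i$ has a density of bounded $L^{40}$ norm with respect to $\hat G_i$, whatever $w_i$ is. After we add $k\sum_{i\in I}\hat G_i$ to the residual, its negative part is polynomially small in $k$.

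### 5.2 Locating new components

The negative part is small compared with $1/k$ but not with $1/d$, so it can still distort moments. We control it by Cauchy–Schwarz against a known measure $\Gamma$. The search truncates space until the residual has bounded moments of order $2t$ *and* $\Gamma$ has bounded moments of order $4t$. Any component that survives these truncations must be close to the current centre.

### 5.3 Refining the estimates

On the cell of component $i$, the residual is essentially $e_i$ plus a nonnegative measure of small constant mass. A filter based on second moments recovers the moments of $e_i$ up to a small constant. After rescaling, this is an error of $\eta/2$. The truncation bias is relative to $e_i$ rather than to $w_iG_i$, which is why no factor $\log(1/w)$ appears.

## Appendix A. Structure of the residual

We fix absolute constants in this order: $B$, a small $\zeta>0$, and a large $k_0$. In Appendices A–C, the constants $C,C_1,C_2$ may depend on $B$ but not on $\zeta$ or $k_0$. We assume $k\ge k_0$, since replacing $k$ by $\max(k,k_0)$ changes only the constant in Theorem 4.1. Set
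$$\alpha=k^{-6},\qquad R=7\sqrt{\log(1/\alpha)},\qquad L=2\lceil\log_2\log_2(2/\alpha)\rceil+3,$$
$$r=(2L+1)R,\qquad T_0=4r+2,\qquad \rho=5T_0k^{3/t}.$$
Then $T_0\asymp\sqrt{\log k}\log\log k$. In particular $\rho^2/\log k\to\infty$. For fixed $a,b>0$, the quantity $u^ae^{-bu^2}$ is therefore smaller than any fixed negative power of $k$, uniformly over $u\ge\rho$, once $k_0$ is large. We use this without further comment.

Appendices A–C analyse one round. We assume that the state is $\eta$-accurate, that
$$\Delta\ge100\rho,\qquad \varepsilon\le\frac{\zeta\eta}{20k}, \tag{3}$$
and that all queries meet their accuracy. The standard facts we use are stated in Appendix E.

**Lemma A.1 (Relative error).** If $B$ is large enough, then for every component $i$,
$$e_i=h_i\hat G_i\qquad\text{with}\qquad\|h_i\|_{L^{40}(\hat G_i)}\le C_1.$$
The mean and covariance of $\hat G_i$ are within $1/2$ of those of $G_i$. In particular, its covariance lies between $I_d/2$ and $3I_d$.

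*Proof.* For $i\notin I$ we have $h_i=w_i/\eta\le4B$. Let $i\in I$ and put $\xi=\eta/w_i\le1/B$. The claims about the mean and covariance follow from Definition 3.1.

Choose affine coordinates in which $\hat G_i=\mathcal N(0,I_d)$. Then $G_i=\mathcal N(m,S)$ with $\|m\|+\|S-I_d\|\le2\xi$. The density of $w_iG_i$ with respect to $\hat w_i\hat G_i$ is $e^p$, where
$$p(y)=\log\frac{w_i}{\hat w_i}-\tfrac12\log\det S+\tfrac12y^\top(I_d-S^{-1})y+m^\top S^{-1}y-\tfrac12m^\top S^{-1}m.$$
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $S$. Under $\hat G_i$,
$$\mathbb Ep=\log\frac{w_i}{\hat w_i}+\tfrac12\sum_a(1-\lambda_a^{-1}-\log\lambda_a)-\tfrac12m^\top S^{-1}m=O(\xi),$$
because each summand is $O((\lambda_a-1)^2)$. Also $\operatorname{Var}p=\frac12\|I_d-S^{-1}\|^2+\|S^{-1}m\|^2=O(\xi^2)$. Hence $\|p\|_2\le C_0\xi$, with $C_0$ independent of $B$. By hypercontractivity,
$$\|e^p-1\|_{40}\le\sum_{n\ge1}\frac{(40nC_0\xi)^n}{n!}\le\sum_{n\ge1}(40eC_0\xi)^n\le80eC_0\xi$$
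when $B\ge80eC_0$. Finally, $h_i=(\hat w_i/\eta)(e^p-1)$ and $\hat w_i/\eta\le2/\xi$. ∎

Call $j$ a *target* if $j\notin I$ and $w_j\ge\eta/k^3$. Let $\Gamma$ be the average of the $\hat G_i$ over $i\in I$, or the standard Gaussian if $I$ is empty. Define
$$Q=k^{-3}\Big(\nu+k\sum_{i\in I}\hat G_i\Big).$$
Both $Q$ and $\Gamma$ can be queried.

**Lemma A.2 (Near positivity).** There is a nonnegative measure $Q_+$ of mass at most $1$ such that $Q_+\ge\alpha G_j$ for every target $j$, and
$$0\le Q_+(f)-Q(f)\le\alpha^3\,\Gamma(f^2)^{1/2}\qquad\text{for all bounded }f\ge0. \tag{4}$$

*Proof.* Take
$$Q_+=k^{-3}\Big(O/\eta+\sum_{j\notin I}e_j+\sum_{i\in I}(h_i+k)_+\hat G_i\Big).$$
Its mass is at most $k^{-3}(1+k(C_1+k))\le1$, and it dominates $k^{-6}G_j$ for each target. By Lemma A.1, $\hat G_i\big((h_i+k)_-^2\big)\le C_1^{40}k^{-38}$. Cauchy–Schwarz and Jensen's inequality give
$$Q_+(f)-Q(f)=k^{-3}\sum_{i\in I}\hat G_i\big((h_i+k)_-f\big)\le C_1^{20}k^{-21}\,\Gamma(f^2)^{1/2}.$$
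This proves (4), since $\alpha^3=k^{-18}$. ∎

## Appendix B. Locating the components

### B.1 Seminorms from moment relaxations

Let $s\in\{t,2t\}$. Consider linear functionals $\tilde{\mathbb E}$ on homogeneous polynomials of degree $2s$ in $v\in\mathbb R^d$ that are nonnegative on squares and satisfy $\tilde{\mathbb E}\|v\|^{2s}=1$. Let $\mathcal S_s$ be the set of associated functions
$$N(x)=\big(\tilde{\mathbb E}\langle v,x\rangle^{2s}\big)^{1/(2s)}.$$
It contains $x\mapsto|\langle u,x\rangle|$ for every unit vector $u$.

The tensor $Z=\tilde{\mathbb E}v^{\otimes2s}$ ranges over the symmetric tensors that, as $d^s\times d^s$ matrices, are positive semidefinite with trace $1$. In particular $\|Z\|\le1$. For any signed measure $M$, maximising
$$M\big(\mathbf 1_AN(x-c)^{2s}\big)=\big\langle Z,\ M(\mathbf 1_A(x-c)^{\otimes2s})\big\rangle$$
over $\mathcal S_s$ is thus a semidefinite program of size $d^{O(s)}$. We query the moment tensor within $1/4$ and solve the program within $1/2$. This gives a feasible $N$ and a *computed value* that is within $1$ of both the true value at $N$ and the true maximum.

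**Lemma B.1.** Every $N\in\mathcal S_s$ is a seminorm with $N(x)\le\|x\|$. For $X\sim G_j$ and $u\ge6\sqrt t$,
$$\Pr\big(N(X-\mu_j)>u\big)\le e^{-u^2/16}.$$
In particular, $\Pr(N(X-\mu_j)>R)\le\alpha^3$.

*Proof.* For $0<\lambda<1$, the binary form $\lambda^{1-2s}a^{2s}+(1-\lambda)^{1-2s}b^{2s}-(a+b)^{2s}$ is nonnegative by convexity. Every nonnegative binary form is a sum of squares. Substitute $a=\langle v,x\rangle$ and $b=\langle v,y\rangle$, apply $\tilde{\mathbb E}$, and take the infimum over $\lambda$. This gives the triangle inequality.

If $0\preceq S\preceq\lambda I_d$, then
$$\lambda^s\|v\|^{2s}-(v^\top Sv)^s=v^\top(\lambda I_d-S)v\sum_{i=0}^{s-1}(\lambda\|v\|^2)^i(v^\top Sv)^{s-1-i}$$
is a sum of squares. Taking $S=xx^\top$ gives $N(x)\le\|x\|$. Taking $S=\Sigma_j$ gives
$$\mathbb E\,N(X-\mu_j)^{2s}=(2s-1)!!\ \tilde{\mathbb E}(v^\top\Sigma_jv)^s\le(4s)^s.$$
Thus $\mathbb EN(X-\mu_j)\le3\sqrt t$, and Gaussian concentration gives the tail bound. ∎

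### B.2 The search

A *set of anchors* is a fresh sample from $P$. Fix a seminorm $N$ and a target $j$. One draw $a$ satisfies $N(a-\mu_j)\le R$ with probability at least $\eta/(2k^3)$. The same holds for the event $\|a-\mu_j\|\le r_0$, where $r_0=2\sqrt d+R$. We assume that every set of anchors contains such a point for every target, and account for this in Appendix D.

**Proposition B.2 (Candidate list).** We can compute a list of at most $150\alpha^{-3}$ points that contains a point within $\rho$ of the mean of each target. The computation takes $\alpha^{-3}r_0^{O(t)}$ steps of the form below.

*Proof.* Write $\tilde Q(A)$ for the answer to a query for $Q(A)$ of accuracy $\alpha^3$. By (4),
$$|\tilde Q(A)-Q_+(A)|\le2\alpha^3. \tag{5}$$

The search maintains nodes $(A,c)$, each consisting of a set and a centre. To form the roots, draw anchors and keep those whose Euclidean ball of radius $2r_0$ has $\tilde Q$-mass at least $\alpha/2$. Choose a maximal subset of these with pairwise distances above $4r_0$. Each chosen point $c$ gives a root, with $A$ the ball of radius $6r_0$ about $c$. The smaller balls are disjoint and have $Q_+$-mass at least $\alpha/3$, so there are at most $3/\alpha$ roots.

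A step processes a node $(A,c)$ as follows.

1. **Test.** For $(s,M)=(t,Q)$ and $(s,M)=(2t,\Gamma)$, maximise $M(\mathbf 1_AN(x-c)^{2s})$ over $\mathcal S_s$. If each computed value is at most $3T_0^{2s}$, add $c$ to the list and close the node. Otherwise fix $s,M,N$ with computed value above $3T_0^{2s}$.
2. **Anchor.** Draw anchors and choose one, $a$, with $\tilde Q(A\cap\{N(x-a)\le2R\})\ge\alpha/2$. If there is none, discard the node.
3. **Split.** For $1\le q<L$ put
$$A'=A\cap\{N(x-a)\le2(q+1)R\},\qquad A''=A\cap\{N(x-a)>2qR\}.$$
If $\tilde Q(A')^2+\tilde Q(A'')^2\le\tilde Q(A)^2-\alpha^2/24$ for some $q$, replace the node by $(A',c)$ and $(A'',c)$.
4. **Move.** If there is no split and $N(c-a)>r+1$, replace $c$ by $c-\nabla N(c-a)$. Discard the node if its path from the root now contains more than $25r_0^2$ moves.
5. **Cut.** If there is neither a split nor a move, put $U_T=A\cap\{N(x-c)>T\}$ for $T\in\{T_0,2T_0,4T_0,\dots\}$. Query $Q(U_T)$ and $\Gamma(U_T)$ with accuracy $T^{-4t-2}/2$. Choose $T$ for which one answer is at least $T^{-4t-2}$, and replace $A$ by $A\setminus U_T$.

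Moves have length at most $1$, so $\|x-c\|\le32r_0^2$ on $A$ at every node. Only $T\le32r_0^2$ need be considered.

*Claim 1. If there is no split, then $Q_+(A\cap\{N(x-a)>2LR\})\le\alpha/4$.*

Put $m=Q_+(A)$, $x_q=Q_+(A\cap\{N(x-a)\le2qR\})$, $y_q=m-x_q$ and $z_q=x_{q+1}-x_q$. Then $x_1\ge\alpha/3$. Suppose that $y_L>\alpha/4$, so that $x_qy_{q+1}\ge\alpha^2/12$ for all $q<L$. By (5), the three squares in step 3 have total error at most $13\alpha^3\le\alpha^2/48$. Since there is no split,
$$-\alpha^2/12\le x_{q+1}^2+y_q^2-m^2=z_q^2-2x_qy_{q+1}.$$
Hence $z_q^2\ge x_qy_{q+1}$.

Let $u_q=2x_q/m$, which is at least $\alpha/2$. If $u_{q+1}\le1$, then $y_{q+1}\ge m/2$, and so $u_{q+1}\ge u_q+\sqrt{u_q}$. After $n_0=\lceil\log_2\log_2(2/\alpha)\rceil$ such steps the value is at least $1/2$, and after one more it exceeds $1$. Thus at most $n_0+1$ indices satisfy $x_q\le m/2$. The same argument, run backwards from $y_L$, shows that at most $n_0+1$ indices satisfy $y_q\le m/2$. Every index satisfies one of these conditions, which contradicts $L=2n_0+3$.

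*Claim 2. Step 5 always finds a value of $T$.*

Otherwise $Q(U_T)$ and $\Gamma(U_T)$ are at most $2T^{-4t-2}$ for every $T$ in the grid. Then $\Gamma(U_T)\le T^{-4t-1}$, and (4) gives $Q_+(U_T)\le T^{-2t-1}$. Let $M_+$ be $Q_+$ if $M=Q$, and $\Gamma$ if $M=\Gamma$. In both cases $M_+(U_T)\le T^{-2s-1}$, so
$$M\big(\mathbf 1_AN(x-c)^{2s}\big)\le M_+\big(\mathbf 1_AN(x-c)^{2s}\big)\le T_0^{2s}+\sum_T(2T)^{2s}T^{-2s-1}\le2T_0^{2s}.$$
This contradicts the choice of $N$.

*Claim 3. The search has the stated size.*

A split reduces the sum of $Q_+(A)^2$ over the current nodes by at least $\alpha^2/48$, and no step increases this sum. There are therefore at most $48\alpha^{-2}$ splits below each root, and at most $150\alpha^{-3}$ leaves in total.

A cut at $T$ removes $(Q_++\Gamma)$-mass at least $T^{-4t-2}/2$. The sets removed along one path are disjoint, so
$$\sum_{\text{cuts on a path}}T^{-4t-2}\le4. \tag{6}$$
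Each path thus has $r_0^{O(t)}$ cuts and moves.

*Claim 4. Every target is found.*

Fix a target $G=G_j$ with mean $\mu$. The ball of radius $r_0$ about $\mu$ has $G$-mass at least $1-\alpha^3$. An anchor in this ball is kept, so some root has $\|c-\mu\|\le5r_0$ and $G(A)\ge1-\alpha^3$. We follow a path from this root and show inductively that $G(A)\ge3/4$.

At such a node, an anchor with $N(a-\mu)\le R$ passes step 2, by Lemma B.1 and (5). So step 2 does not discard the node. Let $a$ now denote the anchor actually chosen.

At a split, follow $A'$ if $N(\mu-a)\le(2q+1)R$, and $A''$ otherwise. Every point lost has $N(x-\mu)>R$, so the loss of $G$-mass is at most $\alpha^3$.

If there is no split, Claim 1 and $Q_+\ge\alpha G$ give $G(N(x-a)\le2LR)\ge1/2$. By Lemma B.1, $N(\mu-a)\le r$. At a move, the gradient $g=\nabla N(c-a)$ satisfies $\|g\|\le1$ and
$$\langle g,c-\mu\rangle\ge N(c-a)-N(\mu-a)\ge1.$$
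So $\|c-\mu\|^2$ drops by at least $1$, and our path has at most $25r_0^2$ moves.

At a cut we have $N(c-\mu)\le2r+1=T_0/2$. The loss is therefore at most
$$G\big(N(x-\mu)>T/2\big)\le e^{-T^2/64}\le T^{-4t-2}/40.$$
The last inequality holds because $t\le\log k$ and $T^2/\log T\gtrsim\log k\log\log k$.

By (6), the total loss along the path is at most $\alpha^3+48\alpha+1/10<1/4$. This completes the induction, so the path ends at a node closed in step 1.

At that node suppose $\|\mu-c\|>R$, and let $u$ be the unit vector in the direction of $\mu-c$. Both true maxima are at most $4T_0^{2s}$. Apply (4) to $f=\mathbf 1_A\langle u,x-c\rangle^{2t}$ to obtain
$$\frac\alpha2\big(\|\mu-c\|-R\big)^{2t}\le Q_+(f)\le4T_0^{2t}+2\alpha^3T_0^{2t}\le5T_0^{2t}.$$
The first inequality uses $G(A\cap\{\langle u,x-\mu\rangle\ge-R\})\ge1/2$. Hence $\|\mu-c\|\le R+T_0(10/\alpha)^{1/(2t)}\le\rho$. ∎

### B.3 Removing spurious candidates

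**Proposition B.3 (Centres).** We can compute exactly one point $c_i$ for each component in a set $J\supseteq I$, with $\|c_i-\mu_i\|\le6\rho$ and with $c_i=\hat\mu_i$ for $i\in I$. The nonnegative measure $O/\eta+\sum_{j\notin J}e_j$ has mass at most $\zeta$.

*Proof.* Add the points $\hat\mu_i$, $i\in I$, to the list, and call the result $\mathcal L$. Let $H$ consist of $I$ and the targets. Each $i\in H$ has a point $y_i\in\mathcal L$ within $\rho$ of $\mu_i$. Put $\tau=\zeta/(5k)$ and
$$W(c)=\{x:\langle x-c,y-c\rangle\le2\rho\|y-c\|\text{ for all }y\in\mathcal L\}.$$
Retain all the $\hat\mu_i$. Retain any other $c\in\mathcal L$ if a query for $\nu(W(c))$ of accuracy $\tau/4$ returns at least $\tau$.

Suppose $i\in H$ and $\|c-\mu_i\|>6\rho$. Let $u$ be the unit vector in the direction of $y_i-c$. Then $\langle\mu_i-c,u\rangle>4\rho$, whereas $\langle x-c,u\rangle\le2\rho$ on $W(c)$. So $\hat G_i(W(c))\le e^{-\rho^2/6}$. By Lemma A.1 and Cauchy–Schwarz,
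$$|e_i|(W(c))\le k^{-3}. \tag{7}$$
The components outside $H$ have total residual mass at most $k^{-2}$, and $O/\eta$ has mass at most $\tau/4$ by (3). If $c$ is farther than $6\rho$ from every mean in $H$, it follows that $\nu(W(c))\le2k^{-2}+\tau/4\le\tau/2$. Such a point is not retained.

Conversely, let $j\notin I$ with $w_j\ge4\tau\eta$. Then $j$ is a target, and $G_j(W(y_j))\ge1-|\mathcal L|e^{-\rho^2/4}\ge1/2$. Only the terms indexed by $I$ in (2) can be negative, and (7) applies to each of them. Thus $\nu(W(y_j))\ge2\tau-k^{-2}$, and $y_j$ is retained.

Starting with the $\hat\mu_i$, choose a maximal set of retained points with pairwise distances above $12\rho$. Since $\Delta\ge100\rho$, it contains exactly one point for each mean that has a retained point within $6\rho$. The omitted mass is at most $\tau/4+4k\tau\le\zeta$. ∎

## Appendix C. Refinement by truncated second moments

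### C.1 A filter for signed measures

**Lemma C.1.** Let $M=S+E$, where $S$ is a signed measure and $E$ is nonnegative with mass at most $\zeta'$. Let $\varphi$ be a vector-valued function with $\|\varphi\|\le b_0$ almost everywhere for $|S|+E$. Suppose that $|S|(\langle a,\varphi\rangle^2)\le K$ for all unit vectors $a$. Then queries to $M$ give $S(\varphi)$ within $4\sqrt{K\zeta'}$, after at most $\zeta'b_0^2/K$ updates.

*Proof.* Start with $f=1$. Query $M(f\varphi\varphi^\top)$ within $K$ in operator norm. If the top eigenvalue of the answer exceeds $4K$, let $a$ be a corresponding unit eigenvector and put $p=\langle a,\varphi\rangle$. Replace $f$ by $f(1-p^2/b_0^2)$ and repeat.

At an update $M(fp^2)>3K$, so $E(fp^2)>2K\ge2|S|(fp^2)$. The update therefore removes $E$-mass at least $2K/b_0^2$, and at most half as much $|S|$-mass as $E$-mass. This bounds the number of updates and shows that $|S|(1-f)\le\zeta'/2$ throughout.

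At termination, $E(fp^2)\le6K$ for every $p=\langle a,\varphi\rangle$ with $\|a\|=1$. By Cauchy–Schwarz,
$$|M(fp)-S(p)|\le E(f|p|)+|S|\big((1-f)|p|\big)\le\sqrt{6K\zeta'}+\sqrt{K\zeta'/2}.$$
Return $M(f\varphi)$, queried within $\frac12\sqrt{K\zeta'}$. ∎

### C.2 Moments of one component

Put $\theta=1/20$. For $i\in J$ define the cell
$$V_i=\big\{x:\|x-c_i\|\le2\sqrt d+8\rho,\ \ \|x-c_i\|\le\|x-c_l\|\text{ for all }l\in J\big\}.$$
The means of $\hat G_i$ and $\hat G_l$ lie on their respective sides of the hyperplane bisecting $c_i$ and $c_l$. Their distances from it are at least $\Delta_{il}/2-13\rho\ge\Delta_{il}/3$. Gaussian concentration gives
$$\hat G_l(V_i)\le e^{-\Delta_{il}^2/54}\quad(l\in J\setminus\{i\}),\qquad \hat G_i(V_i^c)\le ke^{-\Delta^2/54}+e^{-\rho^2/6}\le\frac1k. \tag{8}$$

**Lemma C.2.** Let $i\in J$. Let $\psi(x)=x$, or let $\psi(x)=(x-z)(x-z)^\top$ with $\|z-\mu_i\|\le1$. Suppose we know $b$ and $D\ge1$ with $\|b-G_i(\psi)\|\le D$, and put $\varphi=(\psi-b)/D$. Then we can estimate $e_i(\varphi)$ within $\theta$, using $\mathrm{poly}(d,k)$ queries of accuracy $1/\mathrm{poly}(d,k)$.

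*Proof.* Let $p=\langle a,\varphi\rangle$ with $\|a\|=1$. For a symmetric matrix $a$ and $X\sim\mathcal N(m,\Sigma)$,
$$\operatorname{Var}\big((X-z)^\top a(X-z)\big)=2\|\Sigma^{1/2}a\Sigma^{1/2}\|^2+4\|\Sigma^{1/2}a(m-z)\|^2.$$
Lemma A.1 also gives $\|\hat G_i(\psi)-G_i(\psi)\|\le C$. For either choice of $\psi$, therefore,
$$\hat G_i(p^2)\le C,\qquad \operatorname{Var}_{\hat G_l}(p)\le C\Delta_{il}^2\quad(l\ne i). \tag{9}$$

The mean $m_l=\hat G_l(\varphi)$ can have norm of order $\sqrt d$, because covariances differ between components. The bound (8) alone would then leave a dependence on $d$. However, $m_l$ is known for $l\in I$, so we can truncate in its direction. Define
$$V=V_i\cap\big\{x:\langle\varphi(x),m_l\rangle\le k\|m_l\|\text{ for all }l\in I\setminus\{i\}\big\}.$$
By (8), (9) and Markov's inequality, $\hat G_i(V^c)\le C/k$. Lemma A.1, Hölder's inequality and hypercontractivity give
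$$|e_i|(p^2)\le C,\qquad |e_i|(\mathbf 1_{V^c}|p|)\le Ck^{-1/4}. \tag{10}$$
For $l\in I\setminus\{i\}$, the same inequalities give
$$|e_l|\big(\mathbf 1_V(1+p^2)\big)\le C\,\hat G_l(V)^{1/4}\big(\|m_l\|+\Delta_{il}\big)^2.$$
If $\|m_l\|\le2k$, bound $\hat G_l(V)$ by (8). If $\|m_l\|>2k$, then on $V$ the projection of $\varphi$ in the direction of $m_l$ is at least $\|m_l\|/2$ below its $\hat G_l$-mean. Its sixteenth central moment then gives $\hat G_l(V)\le(C\Delta_{il}/\|m_l\|)^{16}$, and we take the geometric mean of this bound and (8). In both cases,
$$|e_l|\big(\mathbf 1_V(1+p^2)\big)\le Ck^2\Delta_{il}^4e^{-\Delta_{il}^2/432}\le k^{-2}. \tag{11}$$

Now set
$$M=\mathbf 1_V\nu,\qquad S=\mathbf 1_V\sum_{l\in I\cup\{i\}}e_l,\qquad E=M-S.$$
The measure $E$ is nonnegative. By Proposition B.3 and (8), its mass is at most $2\zeta$. By (10) and (11),
$$|S|(p^2)\le C_2,\qquad \|S(\varphi)-e_i(\varphi)\|\le Ck^{-1/4}.$$
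Also $\|\varphi\|\le\mathrm{poly}(d,k)$ on $V$. Lemma C.1 estimates $e_i(\varphi)$ within $4\sqrt{2C_2\zeta}+Ck^{-1/4}$. This is at most $\theta$ when $\zeta$ is small and $k_0$ is large. ∎

### C.3 Completing a round

**Proposition C.3.** Given the centres of Proposition B.3, we can compute an $(\eta/2)$-accurate state.

*Proof.* By Lemma A.1, Proposition B.3 and (8), each $i\in J$ satisfies
$$|\nu(V_i)-e_i(1)|\le C_1k^{-1/2}+C_1ke^{-\Delta^2/108}+\zeta\le2\zeta.$$
We have $w_i=\hat w_i+\eta e_i(1)$. Taking $3\zeta\le\theta$, one query therefore gives $w_i'$ with $|w_i'-w_i|\le\theta\eta$. Let $I'=\{i\in J:w_i'\ge B\eta\}$. Then $w_i\ge B\eta/2$ for $i\in I'$ and $w_j\le2B\eta$ for $j\notin I'$, as Definition 3.1 requires at level $\eta/2$.

Fix $i\in I'$, so that $w_i\ge\eta$ and $w_i'\ge w_i/2$. Let $\psi,b,D$ be as in Lemma C.2, and put $b^*=G_i(\psi)$. By (2),
$$w_i(b^*-b)/D=\hat w_i\hat G_i(\varphi)+\eta\,e_i(\varphi).$$
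The first term on the right is known, and it is zero when $i\notin I$. With $y$ the estimate from Lemma C.2, set
$$b'=b+\frac D{w_i'}\big(\hat w_i\hat G_i(\varphi)+\eta y\big).$$
Then
$$\|b'-b^*\|\le\frac{D|w_i-w_i'|+D\theta\eta}{w_i'}\le\frac{4\theta\eta}{w_i}D\le\frac D5.$$
Repeat with $b'$ in place of $b$ and $\max(1,D/2)$ in place of $D$. After $O(\log2D)$ steps, the last of them with $D=1$, the error is at most $4\theta\eta/w_i$.

Apply this first with $\psi(x)=x$, $b=c_i$ and $D=6\rho$, and call the result $\mu_i'$. Apply it next with $\psi(x)=(x-\mu_i')(x-\mu_i')^\top$, $b=I_d$ and $D=\sqrt d+1$, working in the space of symmetric matrices, and call the result $\Sigma_i'$. In the second application $b^*=\Sigma_i+(\mu_i-\mu_i')(\mu_i-\mu_i')^\top$. Hence
$$|w_i'-w_i|+w_i\big(\|\mu_i'-\mu_i\|+\|\Sigma_i'-\Sigma_i\|\big)\le9\theta\eta+\frac{16\theta^2\eta^2}{w_i}\le\frac\eta2.\qquad∎$$

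## Appendix D. Proofs of the main results

*Proof of Theorem 4.1.* Every round has $\eta>\delta/(4B)$, so the hypotheses imply (3) when $C$ is large. By induction and Propositions B.2, B.3 and C.3, the final state is $\eta$-accurate for some $\eta\le\delta/(4B)$. Every omitted component then has weight at most $\delta$. Undoing the normalisation gives the error bound, because projection onto the positive semidefinite cone does not increase the distance to the true covariance.

It remains to count resources. Put $\mathcal K_0=k(d\log k)^t$ and $\lambda=\log(1/(\delta\beta))$. A round has $\mathcal K_0^{O(1)}$ adaptive stages. Each queried function can be evaluated in time $\mathcal K_0^{O(1)}$ and, after scaling to $[-1,1]$, is needed to accuracy $\mathcal K_0^{-O(1)}$. We abort any run that exceeds these bounds.

Use $\mathcal K_0^{O(1)}\eta^{-1}\lambda$ points in each set of anchors. A stage then makes at most $\mathcal K_0^{O(1)}\eta^{-1}\lambda$ queries, which we answer with one fresh sample of size $\mathcal K_0^{O(1)}\eta^{-2}\lambda$. Condition on the past at each stage, and apply Hoeffding's inequality and a union bound. With probability at least $1-\beta$, all queries and all sets of anchors behave as assumed. The costs of the rounds form geometric series, which sum to the stated bounds. ∎

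*Proof of Corollary 4.4.* Every component is found, and $\|\hat\mu_i-\mu_i\|\le\sigma$. So $\mu_i$ lies on the correct side of the hyperplane bisecting $\hat\mu_i$ and $\hat\mu_j$, at distance at least $(\Delta/2-2)\sigma$ from it. Apply the Gaussian tail bound and sum over $j\ne i$. ∎

*Proof of Proposition 4.5.* Let $\phi$ be the standard normal density and let $g\sim\mathcal N(0,1)$. The functions $x^j\phi(x)$, $0\le j\le m$, are linearly independent on $(-1,1)$. We can therefore choose smooth $\chi_0,\dots,\chi_m$ supported there with $\int x^j\chi_l\phi=\mathbf 1_{j=l}$. Put $\Delta=c_mw^{-1/m}$ and
$$\chi=\frac w{1-w}\sum_{j=0}^m\big(\mathbb Eg^j-\mathbb E(g+\Delta)^j\big)\chi_j.$$
Each coefficient is $O_m(w\Delta^m)=O_m(c_m^m)$. For small $c_m$, the functions $\chi,\chi',\chi''$ are thus bounded by $1/10$. Then $A_0=(1+\chi)\phi$ is a probability density with $(-\log A_0)''\ge1/2$ and mean $-w\Delta/(1-w)$. The law
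$$A=(1-w)A_0+w\,\mathcal N(\Delta,1)$$
has the first $m$ moments of $\mathcal N(0,1)$ and finite $\chi^2$-divergence from it. The distributions $P_v$ of Lemma E.3 are mixtures of the required kind.

Suppose that an algorithm returns $z$ with $\|z-\Delta v\|\le1$. The halfspace $\{x:\langle x,z\rangle\ge(\Delta-2)\|z\|\}$ has $P_v$-mass at least $w/2$. For any $z\ne0$, its standard Gaussian mass is at most $e^{-(\Delta-2)^2/2}\le w/8$ when $w$ is small. One more query, of tolerance $w/8$, therefore distinguishes $P_v$ from $\mathcal N(0,I_d)$. Lemma E.3 completes the proof. ∎

## Appendix E. Preliminaries

**Lemma E.1 (Gaussian concentration [23, Thm. 5.6]).** Let $X$ be Gaussian with covariance at most $\lambda I_d$, and let $f$ be $1$-Lipschitz. Then $\Pr(f(X)>\mathbb Ef(X)+u)\le e^{-u^2/(2\lambda)}$ for $u\ge0$.

**Lemma E.2 (Hypercontractivity [24, Ch. 9 and 11]).** Under any Gaussian measure, a polynomial $p$ of degree at most two satisfies $\|p\|_q\le(q-1)\|p\|_2$ for $q\ge2$.

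An SQ algorithm accesses a distribution by submitting functions with values in $[-1,1]$ and receiving their expectations up to a specified tolerance.

**Lemma E.3 (Hidden direction lower bound [3]; see also [21, Ch. 8]).** Fix a law $A$ on $\mathbb R$ that has the first $m$ moments of $\mathcal N(0,1)$ and finite $\chi^2$-divergence from it. For a unit vector $v$, let $P_v$ be the product of $A$ along $v$ and the standard Gaussian on $v^\perp$. For sufficiently large $d$, an SQ algorithm that distinguishes $\mathcal N(0,I_d)$ from every $P_v$ must make $2^{d^{\Omega(1)}}$ queries, or a query of tolerance at most $d^{-cm}$. Here $c>0$ is absolute.
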